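# Multiscale Decomposition and Local Sampling of Circuits in Cayley Graphs of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

The natural local Markov chain on circuits of length $n$ repeatedly redraws a subwalk of bounded length. Martin and Randall proved that a chain of this kind mixes rapidly in $\mathbb Z^d$, and asked about other Cayley graphs and about subregions of $\mathbb Z^d$. We treat every Cayley graph of polynomial growth. Suppose that the redrawn subwalks have a large enough constant length, and that $n$ is even or the identity is a generator. Then the total variation distance from uniformity after $t$ steps, averaged over the starting circuit, is at most $n^Ct^{-c}+Ce^{-cn}$. Some starting circuits must be excluded, since in the Heisenberg group there are circuits that cannot move.

More generally, for graphs whose lazy random walk satisfies two-sided Gaussian bounds, this estimate holds uniformly in the root *if and only if* the filling length is linear. Under the same two hypotheses, a local chain that lets the length vary, observed only when the length is $n$, is rapidly mixing from every start. The results also apply to uniform circuits, with pauses allowed, in hole-free inner uniform regions of $\mathbb Z^2$.

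## 1. Introduction

A *circuit* in a graph is a walk that starts and finishes at a given root $o$. In a Cayley graph, circuits are the words in the generators that equal the identity. A simple way to randomize a circuit is to choose a short stretch of it and redraw that stretch with its ends held fixed. We would like to know in which graphs polynomially many such moves suffice.

Martin and Randall [14] proved a polynomial bound in $\mathbb Z^d$ using their disjoint decomposition theorem. They closed with two questions: whether there are rapidly mixing chains for circuits in other Cayley graphs, and whether decomposition can handle subsets such as regions of $\mathbb Z^d$. We address both through a geometric criterion.

### 1.1. Decomposition at many scales

The argument for $\mathbb Z^d$ depends on commutativity. Once the number of copies of each generator is fixed, every ordering of the letters is a circuit. This fails already in the Heisenberg group, where the ordering must also enclose zero area. It fails in a lattice region too, where the ordering must avoid the boundary.

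We decompose circuits according to their positions at a bounded number of equally spaced times, and then decompose the pieces in the same way. The resulting inequality (Theorem 3.5) uses no algebra, monotonicity or exact enumeration. It needs two hypotheses, stated precisely in Section 2.

- **(G)** The underlying random walk, which may pause, satisfies two-sided Gaussian bounds.
- **(F)** The filling length is linear. That is, every closed walk can be contracted by local moves while growing by at most a constant factor.

### 1.2. The models

Let $\pi_n$ be the law of the first $n$ steps of the random walk from $o$, conditioned to end at $o$. Our first chain $\mathscr M$ redraws a random stretch of $K$ steps. Put
$$\delta_n(t)=\sum_\omega\pi_n(\omega)\,\|\mathscr M^t(\omega,\cdot)-\pi_n\|_{tv}.$$
Assuming (G), we prove in Theorem 4.3 that (F) is necessary and sufficient for a bound
$$\delta_n(t)\leqslant n^Ct^{-c}+Ce^{-cn}\qquad(n\geqslant2,\ t\geqslant1)\tag{1.1}$$
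with $K$, $C$ and $c$ independent of the root. Thus, for $\varepsilon$ down to an exponentially small threshold, all starting circuits outside a set of probability $\varepsilon$ are within $\varepsilon$ of equilibrium after $\mathrm{poly}(n/\varepsilon)$ steps. The same theorem shows that connectivity forces speed. If, uniformly in the root, all but an exponentially small proportion of the circuits communicate at all, then (1.1) holds for some $K$.

Both hypotheses hold in every Cayley graph of polynomial growth when the identity is a generator, and (1.1) extends to arbitrary finite symmetric generating sets when $n$ is even (Theorem 6.1). A worst-case bound for $\mathscr M$ is false in this generality, whatever the value of $K$ (Proposition 6.2).

The exceptional circuits can be released by letting the length vary. Under (G) and (F), we show that a local chain $\widehat{\mathscr M}$ on circuits of all lengths, observed at its visits to length $n$, has worst-case mixing time at most $n^C\log\varepsilon^{-1}$. Started from the empty circuit, it produces an $\varepsilon$-approximate sample from $\pi_n$ in at most $n^C\log\varepsilon^{-1}$ local moves in expectation (Theorem 5.3).

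Finally, we consider uniform circuits, with pauses allowed, in finite inner uniform regions of $\mathbb Z^d$. Here (G) is available after a Doob transform, so only (F) needs checking. It holds in every planar region without holes (Theorem 6.3).

In these examples circuits can also be sampled by dynamic programming. As in [14], the object of study is the local dynamics. Our exponents are not explicit, so we do not improve the bound of [14] for $\mathbb Z^d$ itself.

### 1.3. Outline of the decomposition

Cut a time interval into $2N$ cells, where $N$ is a large constant, and call the positions at the division points the *skeleton*. By (F), one skeleton can be deformed into another in a bounded number of updates, each involving only two adjacent cells. If every scale cost a constant factor, the total cost would be polynomial.

The difficulty is that a skeleton whose increments are $R$ times their typical size costs a factor $e^{CR^2}$. The Gaussian tail does not pay for this. Truncating at $R^2\approx\log n$ on every scale gives only $n^{O(\log n)}$.

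We therefore introduce a *roughness* $Q$, which adds up the excess values of $R^2$ along a thin family of nested cells. We prove an inequality weighted by $e^{-\beta Q}$. The main point is that the pieces inserted during a deformation can be chosen so that they pass only a fraction of $R^2$ to the next scale. The remaining fraction pays for the deformation once $\beta$ is large.

### 1.4. Related work

Elder, Rechnitzer and Janse van Rensburg [9] introduced a variable-length Metropolis chain on trivial words and proved convergence, without a rate. Our chain $\widehat{\mathscr M}$ uses weights of their type. Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake [1] studied fixed-length dynamics on words. They related slow relaxation to the Dehn function, and disconnection of the state space to the extra length needed to contract words. The necessity of (F) is in the spirit of their work. Our main contribution is the upper bound.

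For Brownian loops on compact manifolds, Eberle proved local Poincaré inequalities by repeated subdivision of time [8], and showed that a spectral gap can fail even on a simply connected manifold [7]. Chen, Li and Wu [4] obtained a weak Poincaré inequality, in the sense of [19], with polynomial rate for simply connected manifolds of positive Ricci curvature. Those arguments use the fact that a manifold is almost Euclidean at small scales. Here the geometry may be non-Euclidean at every scale.

Recursion on blocks is a standard method for spin systems [15]. The use of nets in Lemma 3.3 is akin to the subdivision of loops in [17, 18]. Lemma 2.1 adapts an entropy argument from [3], and the repair of rough segments in Section 5 is inspired by [16].

## 2. Mixing machinery

Throughout, $G$ is a connected graph, finite or infinite, with a loop at every vertex and no multiple edges. Its distance is $d$. A step along a loop is a *pause*. The transition matrix $P$ is reversible with respect to a positive measure $\nu$. We assume that $P(x,y)\geqslant p>0$ when $d(x,y)\leqslant1$, and that $P(x,y)=0$ otherwise.

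The *weight* $w(\sigma)$ of a walk is the product of its transition probabilities, and $|\sigma|$ is its length. There are at most $p^{-t}$ walks of length $t$ from a given vertex, each of weight between $p^t$ and $1$. For $d(x,y)\leqslant n$, the *bridge* from $x$ to $y$ has law $\pi^n_{x,y}(\sigma)=w(\sigma)/P^n(x,y)$. We write $\Omega_n$ for the set of circuits of length $n$ at $o$, so that $\pi_n=\pi^n_{o,o}$.

The reversal of a bridge is a bridge. Given the positions of a bridge at some fixed times, the pieces between them are independent bridges.

### 2.1. Gaussian bounds

Let $B(x,r)$ be the closed ball and $V(x,r)=\nu(B(x,r))$.

**Condition (G).** There is $A\geqslant1$ such that $V(x,2r)\leqslant AV(x,r)$ for all $x$ and $r>0$, and such that, for $t\geqslant1$ and $d(x,y)\leqslant t$,
$$\frac{\nu(y)}{AV(x,\sqrt t)}\,e^{-Ad(x,y)^2/t}\leqslant P^t(x,y)\leqslant\frac{A\nu(y)}{V(x,\sqrt t)}\,e^{-d(x,y)^2/(At)}.$$

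By Delmotte's theorem [5], this is equivalent to the parabolic Harnack inequality, with constants controlling each other. We use three consequences:
$$V(y,s)\leqslant C\Big(1+\frac{d(x,y)+s}{r}\Big)^CV(x,r),\tag{2.1}$$
$$P^t(x,y)\geqslant(2t)^{-C}e^{-Ad(x,y)^2/t}\quad\text{for }d(x,y)\leqslant t,\tag{2.2}$$
$$\sum_yP^t(x,y)\,e^{d(x,y)^2/(2At)}\leqslant C_0.\tag{2.3}$$
The first follows by iterating the doubling inequality. The second follows from the first, since $\nu(y)=V(y,1/2)$. For the third, sum over annuli of width $\sqrt t$.

### 2.2. Filling length

A *$K$-move* replaces a subwalk of length at most $K$ by a walk of length at most $K$ with the same endpoints. Either length may be zero.

**Condition (F).** There are integers $K\geqslant2$ and $\Lambda\geqslant1$ such that any two walks of length at most $t$ with the same endpoints are joined by $K$-moves through walks of length at most $\Lambda t$.

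The condition persists when $K$ is increased. It is enough to check it when one walk is closed and the other has length zero, at the price of replacing $\Lambda$ by $2\Lambda+1$. Indeed, we can pass from $\gamma$ to $\gamma(\gamma^{-1}\gamma')$ by reversing a contraction, and then cancel $\gamma\gamma^{-1}$.

Unless we say otherwise, (G) and (F) are assumed, and $C,c$ denote positive constants depending only on $p,A,K,\Lambda$. Their values may change from line to line.

### 2.3. Mixing from a typical state

Let $\mathscr M$ be a reversible chain with stationary law $\pi$. For a function $F$ with values in a Euclidean space, set
$$\operatorname{Var}F=\tfrac12E\|F(X)-F(X')\|^2,\qquad\mathscr E(F)=\tfrac12E\|F(X_0)-F(X_1)\|^2.$$
Here $X,X'$ are independent with law $\pi$, and $(X_0,X_1)$ is a stationary step.

Suppose that the state space $\Omega$ is finite and the chain is *lazy*, meaning that $\mathscr M(\omega,\omega)\geqslant1/2$. The spectral gap is then $\min\mathscr E(f)/\operatorname{Var}f$ over nonconstant real $f$. The worst-case mixing time is at most $\mathrm{Gap}^{-1}\log(1/(\varepsilon\min\pi))$, rounded up [13]. We also need a statement that tolerates an error term.

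**Lemma 2.1.** *Let $\mathscr M$ be finite, reversible and lazy. Suppose that $\operatorname{Var}F\leqslant\alpha_1\mathscr E(F)+\alpha_2$ for every $F$ with values in a Euclidean unit ball. Then $\delta(t)=\sum_\omega\pi(\omega)\|\mathscr M^t(\omega,\cdot)-\pi\|_{tv}$ satisfies*
$$\delta(t)^2\leqslant6\alpha_1\frac{\log|\Omega|}{t}+2\alpha_2.$$

**Proof.** Let $H_s$ be the $\pi$-average of the entropy of $\mathscr M^s(\omega,\cdot)$. There is $s<t$ with $H_{s+1}-H_s\leqslant h:=t^{-1}\log|\Omega|$. This difference is the expected relative entropy of $\mathscr M^s(X_1,\cdot)$ with respect to $\mathscr M^{s+1}(X_0,\cdot)$.

Let $F_s(\omega)$ be the unit vector $\sqrt{\mathscr M^s(\omega,\cdot)}$. Relative entropy dominates the squared distance between square roots, so
$$E\|F_s(X_1)-F_{s+1}(X_0)\|^2\leqslant h.$$
By laziness, $E\|F_s(X_0)-F_{s+1}(X_0)\|^2\leqslant2h$. Hence $\mathscr E(F_s)\leqslant3h$. Total variation distance is convex and is at most the distance between square roots. Therefore
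$$\delta(t)\leqslant\delta(s)\leqslant E\|F_s(X)-F_s(X')\|\leqslant\sqrt{2\operatorname{Var}F_s}.\qquad\square$$

## 3. A multiscale decomposition result

We use an integer $N\geqslant16$, to be fixed in Section 3.3. Until then, constants denoted by $C$ may depend on $N$. It matters that the constants $\theta$ and $b$ below do not.

### 3.1. The roughness of a walk

Consider walks indexed by $[0,n]$, and let $\ell_k=n/(2N^k)$. For each $k\geqslant0$ with $\ell_k\geqslant1$, the *cells of level $k$* are the intervals
$$[\lfloor j\ell_k\rfloor,\lfloor(j+1)\ell_k\rfloor],\qquad0\leqslant j<2N^k.$$
Their lengths lie between $\ell_k/2$ and $2\ell_k$. If $\ell_{k+1}\geqslant1$, such a cell is *internal*, and is the union of $N$ *children* of level $k+1$.

A *block* is a union of two adjacent cells of the same level. Its *sub-blocks* are the blocks of the next level contained in it. For $n\geqslant2$, the interval $[0,n]$ is the only block of level $0$.

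Given a walk, let $d(W)$ be the distance between its positions at the two ends of an interval $W$. For a cell $J$ of level $k$ and an internal cell $I$, put
$$\phi(J)=d(J)^2/\ell_k,\qquad a(I)=\max\{\phi(J):J\text{ is a child of }I\}.$$

Let $Y$ be a cell or block of level $k$. A *thin family* in $Y$ is a set $\mathscr F$ of internal cells contained in $Y$, of levels at least $k$, with two properties:

- it has at most two members on each level;
- it contains the parent of each member whose level exceeds $k$.

The *roughness* of the walk on $Y$ is
$$Q_Y=\max_{\mathscr F}\sum_{I\in\mathscr F}(a(I)-\kappa),$$
where the constant $\kappa>0$ is chosen in Lemma 3.1. The empty family is allowed, so $Q_Y\geqslant0$. We write $Q=Q_{[0,n]}$, with $Q=0$ if $n\leqslant1$.

Splitting a thin family, or adding top cells to it, gives the following inequalities. Here $Y=I\cup I'$ is a block and $Y'$ is any sub-block. In the last two, $I$ is internal.
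$$\max\{Q_I,Q_{I'}\}\leqslant Q_Y\leqslant Q_I+Q_{I'},\tag{3.1}$$
$$Q_Y\geqslant a(I)+a(I')-2\kappa+Q_{Y'},\tag{3.2}$$
$$Q_I\leqslant a(I)+2\max\{Q_J:J\text{ is a child of }I\}.\tag{3.3}$$

**Lemma 3.1.** *Let $\theta=1/(168A)$. For each $N$ there is a choice of $\kappa$ such that the following hold whenever $Y$ is a cell or $Y=[0,n]$, and $s\geqslant0$.*

(a) *The unconditioned walk on $Y$, from any starting vertex, satisfies $\Pr(Q_Y>s)\leqslant2e^{-\theta s}$.*

(b) *The bridge on $Y$ from $u$ to $v$ satisfies $\Pr(Q_Y>s)\leqslant C\exp(Ad(u,v)^2/|Y|-\theta s)$.*

**Proof.** First let $Y$ be a cell and run the unconditioned walk. Fix a thin family $\mathscr F$ of size $m\geqslant1$, and a child $J(I)$ of each $I\in\mathscr F$. Let $\mathscr H$ consist of $\mathscr F$ and these children.

A cell $J\in\mathscr H$ has at most three children $J'$ in $\mathscr H$. Removing them leaves at most four intervals $Z$ of positive length, the *gaps* of $J$. The triangle and Cauchy–Schwarz inequalities give
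$$\phi(J)\leqslant14\sum_Z\frac{d(Z)^2}{|Z|}+\frac7N\sum_{J'}\phi(J').$$
Summing over $\mathscr H$ and using $7/N\leqslant1/2$, we obtain
$$\sum_{I\in\mathscr F}\phi(J(I))\leqslant\sum_{J\in\mathscr H}\phi(J)\leqslant28\sum_Z\frac{d(Z)^2}{|Z|}.$$
The last sum is over at most $8m$ gaps, and they have disjoint interiors. Since $28\cdot3\theta=1/(2A)$, the Markov property and (2.3) yield
$$E\exp\Big(3\theta\sum_{I\in\mathscr F}\phi(J(I))\Big)\leqslant C_0^{8m}.$$

The family is determined by listing, for each member in breadth-first order, which of its children belong to it. So there are at most $(N2^N)^m$ choices of $\mathscr F$ and the $J(I)$. Choose $\kappa$ with $N2^NC_0^8e^{-3\theta\kappa}\leqslant1/2$. A union bound gives
$$\Pr(Q_Y>s)\leqslant\sum_{m\geqslant1}2^{-m}e^{-3\theta s}=e^{-3\theta s}.\tag{3.4}$$
Also $\Pr(\phi(Y)>s)\leqslant C_0e^{-3\theta s}$ by (2.3). Both estimates hold equally for a walk run from right to left. Part (a) follows from (3.4) and (3.1).

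For (b), consider the first $t\leqslant3|Y|/4$ steps of the bridge. On walks ending at $z$, their density with respect to the unconditioned walk is
$$\frac{P^{|Y|-t}(z,v)}{P^{|Y|}(u,v)}=\frac{P^{|Y|-t}(v,z)/\nu(z)}{P^{|Y|}(v,u)/\nu(u)}\leqslant A^3e^{Ad(u,v)^2/|Y|}.$$
The same bound holds for the reversed bridge. Each child of a cell lies in its first or its last three quarters. The same is true of the two cells of level $0$ in $[0,n]$. Transfer the unconditioned estimates to these cells, and apply (3.3) or (3.1) respectively. □

The next lemma says that a bridge can be made much less rough than its displacement suggests, at a Gaussian price.

**Lemma 3.2.** *Let $b=2+8A/\theta$. Let $J$ be a cell of a level $k$ with $\ell:=\ell_k\geqslant144N$, and suppose that $\rho:=d(u,v)\leqslant\ell/4$. The bridge on $J$ from $u$ to $v$ satisfies*
$$\Pr\Big(Q_J\leqslant\frac{b\rho^2}{N\ell}+C_1\Big)\geqslant e^{-C(1+\rho^2/\ell)}.$$

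**Proof.** Put $\ell'=\ell/N$. Choose points $u=g_0,\dots,g_N=v$ along a geodesic, with spacing at most $\rho/N+1$. Consider the event that, for $0<i<N$, the bridge lies in $B(g_i,\sqrt{\ell'})$ at the $i$th division point of $J$. On this event every child $J'$ has
$$d(J')\leqslant\rho/N+3\sqrt{\ell'}\leqslant\ell'/2\leqslant|J'|,\qquad\phi(J')\leqslant\phi_*:=\frac{2\rho^2}{N\ell}+18.$$

Apply the lower bound in (G) to the $N$ children, sum over the $N-1$ balls, and divide by the upper bound for $P^{|J|}(u,v)$. By (2.1), all the volumes that occur agree up to a factor $C(1+\rho/\sqrt\ell)^C$. The event therefore has probability at least $e^{-C(1+\rho^2/\ell)}$.

Given the positions at the division points, the children carry independent bridges. By Lemma 3.1(b), with probability at least $2^{-N}$ they all have roughness at most $2A\phi_*/\theta+C$. Now use (3.3). □

### 3.2. The projection

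A *skeleton* from $x$ to $y$ is a sequence of vertices $\xi=(\xi_0,\dots,\xi_{2N})$ with $\xi_0=x$ and $\xi_{2N}=y$. Its *mesh* is $\max_jd(\xi_{j-1},\xi_j)$. The distance between two skeletons is $\max_jd(\xi_j,\xi'_j)$.

**Lemma 3.3.** *There is a constant $T\geqslant1$, depending on $N$, with the following property. Let $r$ be a positive integer, and let $\xi,\xi'$ be skeletons from $x$ to $y$ of mesh at most $r$. Then there are skeletons*
$$\xi=z^0,z^1,\dots,z^T,z^{T+1}=\xi'$$
*of mesh at most $(\Lambda+2)r$, with consecutive distances at most $(3K+2)r$.*

**Proof.** Join consecutive points of $\xi$ by walks of length exactly $r$, using pauses if necessary. Do the same for $\xi'$. By (F), the two resulting walks are joined by $K$-moves through walks $\eta$ of length at most $2N\Lambda r$.

Associate with $\eta$ the skeleton of its positions at the times $\lfloor j|\eta|/2N\rfloor$. This has mesh at most $\Lambda r$. The first and last skeletons are $\xi$ and $\xi'$. Regard a walk as staying at $y$ after it ends. A $K$-move changes the position at any fixed time by at most $2K$, and changes each sampling time by at most $K$. Consecutive skeletons are therefore within distance $3K$.

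Take a maximal set of vertices with pairwise distances greater than $r$. Round each interior point of each skeleton to a nearest member of this set, moving it by at most $r$. The rounded points lie in $B(x,(2N\Lambda+1)r)$. Balls of radius $r/2$ about distinct members are disjoint, so (2.1) bounds the number of possible rounded points by a constant.

Hence there are boundedly many rounded skeletons. Erase loops from their sequence, repeat terms to reach a fixed length $T$, and put $\xi$ and $\xi'$ at the two ends. □

### 3.3. Passing to the restrictions

We now fix
$$\Delta=2(\Lambda+3K+8),\qquad N=\lceil16b\Delta^2\rceil.$$
Let $n\geqslant2$, and let $\omega$ have law $\pi^n_{x,y}$. For an interval $W\subseteq[0,n]$ with integer endpoints, let $\omega^W$ be obtained by redrawing the piece on $W$ as a new bridge with the same endpoints. For $F$ with values in a Euclidean space and a block $Y$, define
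$$D_W(F)=E\|F(\omega)-F(\omega^W)\|^2,$$
$$\Psi_Y(F)=E\Big[e^{-\beta Q_Y(\omega)-\beta Q_Y(\omega^Y)}\,\|F(\omega)-F(\omega^Y)\|^2\Big].$$

**Lemma 3.4.** *For every $\lambda\geqslant1$ there are $\beta\geqslant1$ and $C_\lambda$, depending only on $\lambda,p,A,K,\Lambda$, such that every block $Y$ satisfies*
$$\Psi_Y(F)\leqslant C_\lambda\Big(\max_{Y'}\Psi_{Y'}(F)+e^{-\lambda|Y|}D_Y(F)\Big).$$
*The maximum is over sub-blocks, and is zero if there are none.*

**Proof.** Let $Y$ have level $k$, and put $\ell=\ell_{k+1}$. If $\ell<144N$, then $|Y|$ is bounded and $\Psi_Y\leqslant D_Y$ suffices. Assume therefore that $\ell\geqslant144N$.

Condition on the walk outside the interior of $Y$, and let $u,v$ be its positions at the ends of $Y$. On $Y$, the walks $\omega$ and $\omega'=\omega^Y$ are now independent bridges. Let $J_1,\dots,J_{2N}$ be the cells of level $k+1$ in $Y$, and let $\xi,\xi'$ be the skeletons of $\omega,\omega'$ at their endpoints.

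Let $\mathbf R$ be the least positive integer such that both meshes are at most $\mathbf R\sqrt\ell$. By (3.2), for every sub-block $Y'$,
$$Q_Y(\omega)+Q_Y(\omega')\geqslant(\mathbf R-1)^2-4\kappa+Q_{Y'}(\omega)+Q_{Y'}(\omega').\tag{3.5}$$
If $\Delta\mathbf R\sqrt\ell>\ell/4$, the right side is at least $c|Y|-C$. For large $\beta$, this event contributes at most $C_\lambda e^{-\lambda|Y|}D_Y(F)$ in total. It remains to treat the events $\mathbf R=R$ with $\Delta R\sqrt\ell\leqslant\ell/4$. Fix such an $R$.

*A random path from $\omega$ to $\omega'$.* Apply Lemma 3.3 with $r=\lceil R\sqrt\ell\rceil$, choosing the $z^s$ as functions of $\xi,\xi'$ alone. For $1\leqslant s\leqslant T$ and $0<j<2N$, independently choose $\zeta^s_j\in B(z^s_j,r)$ with probability proportional to $\nu$. This defines skeletons $\zeta^s$ from $u$ to $v$. Put $\zeta^0=\xi$ and $\zeta^{T+1}=\xi'$.

We pass from $\zeta^s$ to $\zeta^{s+1}$ by a sweep that updates the points $j=1,\dots,2N-1$ in order. Every skeleton encountered has mesh at most
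$$(\Lambda+4)r+(3K+4)r\leqslant\Delta R\sqrt\ell.$$

When point $j$ is updated, we replace the walk on the sub-block $J_j\cup J_{j+1}$. On each of these two cells $J$ we draw an independent *fresh piece*, meaning a bridge conditioned on
$$Q_J\leqslant q:=R^2/16+C_1.$$
By Lemma 3.2 and the choice of $N$, this conditioning has probability at least $e^{-CR^2}$. There is one exception to the rule. In the last sweep, the piece on $J_j$ is copied from $\omega'$, and so is the piece on $J_{2N}$ when $j=2N-1$. After $(T+1)(2N-1)$ updates we arrive at $\omega'$.

Fix one of these updates. Let $Y'$ be its sub-block, and let $\eta,\eta'$ be the walks before and after it.

*The roughness decreases.* On each cell of $Y'$, the piece of $\eta$ either comes from $\omega$ or is fresh. Thus (3.1) gives $Q_{Y'}(\eta)\leqslant Q_{Y'}(\omega)+2q$. Similarly $Q_{Y'}(\eta')\leqslant Q_{Y'}(\omega')+2q$. Since $(R-1)^2\geqslant R^2/2-1$, inequality (3.5) gives
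$$Q_Y(\omega)+Q_Y(\omega')\geqslant R^2/4-C_2+Q_{Y'}(\eta)+Q_{Y'}(\eta').\tag{3.6}$$

*The congestion is Gaussian.* We claim that, for all walks $\sigma,\sigma'$,
$$\Pr(\mathbf R=R,\ \eta=\sigma,\ \eta'=\sigma')\leqslant e^{C_3R^2}\Pr(\omega=\sigma,\ \omega^{Y'}=\sigma').\tag{3.7}$$
All the skeleton points lie in $U=B(u,2N\Delta R\sqrt\ell)$. Let $\bar\nu$ be $\nu$ restricted to $U$ and normalized. By (G) and (2.1), if $z,z'\in U$, $\ell/2\leqslant t\leqslant4N\ell$ and $d(z,z')\leqslant t$, then
$$e^{-CR^2}\bar\nu(z')\leqslant P^t(z,z')\leqslant e^{CR^2}\bar\nu(z').\tag{3.8}$$
Under the bridge law, a skeleton of mesh at most $\Delta R\sqrt\ell$ therefore has probability within a factor $e^{CR^2}$ of the product of $\bar\nu$ over its interior points. Moreover, given $\xi$ and $\xi'$, each $\zeta^s_j$ with $1\leqslant s\leqslant T$ has law at most $C\bar\nu$, by (2.1).

It follows that, on the event $\mathbf R=R$, the array of all interior points of $\zeta^0,\dots,\zeta^{T+1}$ has law at most $e^{CR^2}$ times a product of copies of $\bar\nu$. The skeletons of $\eta$ and $\eta'$ together use $2N$ different entries of this array. We sum out the others.

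Given the array, the pair $(\eta,\eta')$ is made from $2N+2$ independent pieces. Each is a bridge, or a bridge conditioned on an event of probability at least $e^{-CR^2}$. The left side of (3.7) is therefore at most
$$e^{CR^2}\prod_{2N\text{ points}}\bar\nu(\text{point})\prod_{2N+2\text{ pieces}}(\text{bridge probability of the piece}).$$
The probability on the right of (3.7) is the product of the probability of the skeleton of $\sigma$, the conditional probability of the new middle point of $Y'$, and the same bridge probabilities. Whenever the left side is nonzero, (3.8) bounds the first two factors together from below by $e^{-CR^2}\prod\bar\nu(\text{point})$. This proves (3.7).

*Conclusion.* Apply Cauchy–Schwarz along the path, followed by (3.6) and (3.7). Then average over the walk outside $Y$. The event $\mathbf R=R$ contributes at most
$$Ce^{\beta C_2}\,e^{(C_3-\beta/4)R^2}\max_{Y'}\Psi_{Y'}(F)$$
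to $\Psi_Y(F)$. Neither $C_2$ nor $C_3$ depends on $\beta$. Take $\beta\geqslant4(C_3+1)$ and sum over $R$. □

There are at most $1+\log_2n$ levels. Iterating the lemma gives our decomposition theorem.

**Theorem 3.5.** *Assume* (G) *and* (F). *For every $\lambda\geqslant1$ there are $\beta$ and $C_\lambda$, depending only on $\lambda,p,A,K,\Lambda$, with the following property. If $n\geqslant2$ and $\omega,\omega'$ are independent with law $\pi^n_{x,y}$, then every $F$ with values in a Euclidean space satisfies*
$$E\Big[e^{-\beta Q(\omega)-\beta Q(\omega')}\,\|F(\omega)-F(\omega')\|^2\Big]\leqslant n^{C_\lambda}\max_We^{-\lambda|W|}D_W(F).$$

## 4. Sampling circuits of fixed length

### 4.1. The Markov chain on $\Omega_n$

**One step of Markov chain $\mathscr M$.**

(1) With probability $1/2$, keep the current circuit.

(2) Otherwise choose $i\in\{0,\dots,n-1\}$ uniformly, and redraw the piece on $W_i=[i,\min\{i+K,n\}]$ as a bridge with the same endpoints.

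The chain is lazy and reversible with respect to $\pi_n$. Its Dirichlet form is $\mathscr E(F)=\frac1{4n}\sum_iD_{W_i}(F)$. If two circuits agree outside the interior of an interval of length at most $K$, the transition between them has probability at least $p^K/(2n)$.

### 4.2. Bounding the convergence rate of $\mathscr M$

The moves supplied by (F) change the length. We simulate them by borrowing nearby pauses.

**Lemma 4.1.** *There is a constant integer $h\geqslant2$ with the following property. If $L$ is an integer with $1\leqslant L\leqslant n/h$, if $|W|\leqslant L$, and if $\|F\|\leqslant1$ everywhere on $\Omega_n$, then*
$$D_W(F)\leqslant ne^{CL}\mathscr E(F)+n^Ce^{-L}.$$

**Proof.** Choose an interval $W^*\supseteq W$ of length $hL$. Call a circuit *slack* if it has at least $\Lambda L$ pauses in $W^*$ outside $W$.

Each step of the unconditioned walk is a pause with conditional probability at least $p$. An exponential moment bound shows that it has fewer than $\Lambda L$ such pauses with probability at most $e^{\Lambda L}(1-p/2)^{(h-1)L}$. This is at most $e^{-L}$ when $h$ is large. By (2.2), the circuits that are not slack have $\pi_n$-probability at most $n^Ce^{-L}$.

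Suppose that $\omega$ is slack. We join it to $\omega^W$ by transitions of $\mathscr M$ that only alter $W^*$. Set aside $\Lambda L$ of its pauses as spares. A spare can be moved anywhere in $W^*$ by exchanging it with adjacent steps. Now carry out the $K$-moves given by (F) between the two pieces on $W$. Before a move that adds $j$ steps, bring $j$ spares next to the subwalk being replaced, and replace them along with it. For a move that removes $j$ steps, pad the new subwalk with $j$ pauses, which become spares. The piece never exceeds length $\Lambda L$, so the spares do not run out. At the end, return them to their original places.

Let $\mathscr C$ be the class of circuits that agree with $\omega$ outside the interior of $W^*$. It has at most $p^{-hL}$ members, and their weights agree up to a factor $p^{-hL}$. Using a simple path in $\mathscr C$, we get
$$\|F(\omega)-F(\omega^W)\|^2\leqslant p^{-hL}\sum\|F(\eta)-F(\eta')\|^2,$$
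where the sum is over transitions inside $\mathscr C$. Also $\pi_n(\mathscr C)\leqslant p^{-2hL}\pi_n(\eta)$ for each $\eta\in\mathscr C$. Summing over the classes bounds the contribution of slack circuits by $4np^{-K-3hL}\mathscr E(F)$. □

**Lemma 4.2.** *For every integer $1\leqslant L\leqslant n/h$ and every $F$ on $\Omega_n$ with $\|F\|\leqslant1$,*
$$\operatorname{Var}F\leqslant n^C\big(e^{CL}\mathscr E(F)+e^{-cL}\big).$$

**Proof.** Apply Theorem 3.5 with $\lambda=1$. Use Lemma 4.1 when $|W|\leqslant L$, and $D_W(F)\leqslant4$ otherwise. For any $s\geqslant0$ we obtain
$$2\operatorname{Var}F\leqslant e^{2\beta s}n^C\big(e^{CL}\mathscr E(F)+e^{-L}\big)+8\pi_n(Q>s).$$
Take $s=L/(4\beta)$ and apply Lemma 3.1(b). □

**Theorem 4.3.** *Let $G$ and $P$ be as in Section 2, and assume only* (G). *The following are equivalent.*

(a) *Condition* (F) *holds.*

(b) *There are $K,C,c$ such that, for every root and all $n\geqslant2$ and $t\geqslant1$,*
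$$\delta_n(t)\leqslant n^Ct^{-c}+Ce^{-cn}.$$

(c) *There are $K,C,c$ such that, for every root and all $n\geqslant2$, the chain $\mathscr M$ has a communicating class of $\pi_n$-probability at least $1-Ce^{-cn}$.*

*If* (F) *holds with constants $K,\Lambda$, then* (b) *holds with the same $K$, and with $C,c$ depending only on $p,A,K,\Lambda$.*

**Proof.** Assume (a). Since $\log|\Omega_n|\leqslant n\log(1/p)$, Lemmas 2.1 and 4.2 give
$$\delta_n(t)^2\leqslant n^C\big(e^{C_4L}/t+e^{-cL}\big).$$
Take $L=\lfloor\min\{n/h,(\log t)/(2C_4)\}\rfloor$. If $L\geqslant1$, this gives (b) after adjusting the constants. If $L=0$, then $n$ or $t$ is bounded and (b) is trivial for large $C$.

Assume (b). The chain never leaves its communicating class, so $\delta_n(t)$ is at least one minus the largest probability of a class. Letting $t\to\infty$ gives (c).

Assume (c). Let $\gamma$ be a closed walk of length $m\geqslant1$, and take its starting point as the root. Let $\gamma_0$ consist of $m$ pauses. Put $n=km$ for a large constant integer $k$, and draw $\sigma$ from $\pi_{n-m}$. By (2.2),
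$$\pi_n(\gamma\sigma)\geqslant p^mn^{-C}\pi_{n-m}(\sigma).$$
So $\gamma\sigma$ misses the large class with probability at most $Cp^{-m}n^Ce^{-cn}$. For large $k$, this is less than $1/2$ for every $m$. The same holds for $\gamma_0\sigma$.

Hence there is a $\sigma$ for which $\gamma\sigma$ and $\gamma_0\sigma$ communicate. Using $\max\{K,2\}$-moves, we can pass from $\gamma$ to $\gamma\sigma\sigma^{-1}$, then to $\gamma_0\sigma\sigma^{-1}$, and then to the walk of length zero. No walk along the way is longer than $2km$. This proves (a). □

## 5. Sampling circuits of variable length

### 5.1. The Markov chain on all circuits

Let $\Omega=\bigcup_{n\geqslant0}\Omega_n$, and let $\varnothing$ be the circuit of length zero. Put
$$\hat\pi(\omega)=Z^{-1}(1+|\omega|)^{-2}w(\omega).$$
The normalizing constant satisfies $1\leqslant Z\leqslant2$. Conditioned on length $n$, this law is $\pi_n$. By (2.2), $\hat\pi(\Omega_n)\geqslant n^{-C}$ for $n\geqslant2$.

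Two different walks are *neighbours* if they differ by a $K$-move. A circuit has $\deg\omega\leqslant C(1+|\omega|)$ neighbours.

**One step of Markov chain $\widehat{\mathscr M}$.**

(1) Choose a neighbour $\omega'$ of the current circuit $\omega$ uniformly.

(2) Move to $\omega'$ with probability $\frac12\min\big\{1,\frac{\hat\pi(\omega')\deg\omega}{\hat\pi(\omega)\deg\omega'}\big\}$. Otherwise stay at $\omega$.

The chain is lazy, reversible with respect to $\hat\pi$, and irreducible by (F). Denote its Dirichlet form by $\widehat{\mathscr E}$.

For a real function $f$ on the walks from $x$ to $y$, let
$$\mathscr D_m(f)=\sum w(\sigma)\,(f(\sigma)-f(\sigma'))^2,$$
summed over ordered pairs of neighbours of lengths at most $m$. For functions on circuits, the transition probabilities give $\mathscr D_m(f)\leqslant Cm^3\widehat{\mathscr E}(f)$.

### 5.2. Stretching a walk

**Lemma 5.1.** *For every $H\geqslant1$ there are $H'\geqslant H$ and $C_H$ with the following property. Let $n\geqslant2$, and let $x,y$ be vertices. Call an integer $j$ admissible if*
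$$\max\{1,d(x,y)\}\leqslant j\leqslant n^2\quad\text{and}\quad d(x,y)^2\leqslant Hj\log n.$$
*Let $\mathscr G_j$ be the set of walks of length $j$ from $x$ to $y$ with $Q\leqslant H'\log n$. Then $\pi^j_{x,y}(\mathscr G_j)\geqslant1/2$ for admissible $j$. If $\bar f_j$ is the $w$-weighted mean of a real function $f$ on $\mathscr G_j$, then for admissible $j$ and $j'$,*
$$\sum_{\sigma\in\mathscr G_j}w(\sigma)\,(f(\sigma)-\bar f_{j'})^2\leqslant n^{C_H}\mathscr D_{\Lambda n^2}(f).$$

Here the roughness of a walk is always computed with the cells belonging to its own length.

**Proof.** Write $\pi^j=\pi^j_{x,y}$ and $\mathscr D=\mathscr D_{\Lambda n^2}(f)$. By (2.2) there is $k=k(H)$ such that $P^j(x,y)\geqslant n^{-k}$ for all admissible $j$. By Lemma 3.1(b), we can choose $H'$ so that $\pi^j(\mathscr G_j)\geqslant1-pn^{-k}/4$.

Let $W\subseteq[0,j]$ have positive length, and fix the parts of a walk before and after $W$. Consider all walks obtained by joining these parts with a piece of length at most $\Lambda|W|$. There are at most $e^{C|W|}$ of them, and their weights agree up to a factor $e^{C|W|}$. By (F), any two of length $j$ are joined by a path of neighbours in this set. Different outer parts give disjoint sets. As in Lemma 4.1, it follows that, under $\pi^j$,
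$$D_W(f)\leqslant e^{C|W|}n^k\mathscr D.$$
Theorem 3.5, with $\lambda$ at least this last constant $C$, now gives
$$v_j:=\sum_{\sigma\in\mathscr G_j}\pi^j(\sigma)\,(f(\sigma)-\bar f_j)^2\leqslant n^{C_H}\mathscr D.\tag{5.1}$$
For $j=1$ there is only one walk, and $v_1=0$.

Suppose that $j$ and $j+1$ are admissible. Draw $\sigma$ from $\pi^j$, and append a pause to get $\sigma^+$. Since $\pi^{j+1}(\sigma^+)\geqslant pn^{-k}\pi^j(\sigma)$, with probability at least $1/2$ we have both $\sigma\in\mathscr G_j$ and $\sigma^+\in\mathscr G_{j+1}$. Compare $\bar f_j$ with $\bar f_{j+1}$ through $f(\sigma)$ and $f(\sigma^+)$, and average over this event. We get
$$(\bar f_j-\bar f_{j+1})^2\leqslant6\big(v_j+n^k\mathscr D+p^{-1}n^kv_{j+1}\big).$$
The admissible integers form an interval with at most $n^2$ elements. The result follows from Cauchy–Schwarz, (5.1), and $w(\sigma)\leqslant\pi^j(\sigma)$. □

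### 5.3. Removing the exceptional circuits

A rough circuit has an initial segment of an unlikely kind. We stretch that segment until its displacement is typical for its length. This replaces a set of very small weight by one of much larger weight, and the gain lets us absorb the error term.

**Lemma 5.2.** *For every bounded $f:\Omega\to\mathbb R$ and every $n\geqslant1$,*
$$S_n:=\sum_{\omega\in\Omega_n}w(\omega)\,(f(\omega)-f(\varnothing))^2\leqslant Cn^C\widehat{\mathscr E}(f).$$

**Proof.** We may assume that $f(\varnothing)=0$. For $n$ below any fixed bound, the claim follows by contracting each circuit using (F). Let $g\geqslant1$ be a constant to be chosen, and let $n$ be large in terms of $g$. Call a walk *rough* if $Q>g\log n$.

Put $H=2N(g+\kappa)$. A walk of length $m$ from $o$ to $y$ that is not rough satisfies
$$d(o,y)^2\leqslant Hm\log n.\tag{5.2}$$
This is clear for $m<2N$. For $m\geqslant2N$, each of the $2N$ cells $J$ of level $1$ has $d(J)^2\leqslant(Q+\kappa)m/(2N)$, and (5.2) follows. We use Lemma 5.1 with this $H$.

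The circuits that are not rough contribute at most $n^{C_H}\widehat{\mathscr E}(f)$ to $S_n$, after enlarging $C_H$. To see this, take $x=y=o$, $j=n$ and $j'=1$ in Lemma 5.1, and note that the single pause is a neighbour of $\varnothing$.

Now let $\omega\in\Omega_n$ be rough, and let $m+1$ be the length of its shortest rough initial segment. Then $1\leqslant m<n$. Write $\omega=\sigma\tau$, where $\sigma$ has length $m$ and ends at $y$, say. Thus $\sigma$ belongs to the set $\mathscr B_{m,y}$ of walks of length $m$ from $o$ to $y$ that are not rough but have a rough one-step extension. By Lemma 3.1(a),
$$w(\mathscr B_{m,y})\leqslant2p^{-1}n^{-\theta g}.$$

Suppose that $\mathscr B_{m,y}$ is nonempty, and put $m'=\max\{m,d(o,y)^2\}$. By (5.2), $m'\leqslant Hn\log n\leqslant n^2$, and both $m$ and $m'$ are admissible. By (2.2),
$$P^{m'}(o,y)\geqslant n^{-C},$$
with $C$ *independent of $g$*.

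Fix a walk $\tau$ of length $n-m$ from $y$ to $o$, and put $f_\tau(\sigma)=f(\sigma\tau)$. Apply Lemma 5.1 to $f_\tau$ with $j=m$ and $j'=m'$. Bound the square of its mean on $\mathscr G_{m'}$ by Jensen's inequality, using $w(\mathscr G_{m'})\geqslant P^{m'}(o,y)/2$. This gives
$$\sum_{\sigma\in\mathscr B_{m,y}}w(\sigma)f(\sigma\tau)^2\leqslant2n^{C_H}\mathscr D_{\Lambda n^2}(f_\tau)+n^{C-\theta g}\sum_{\sigma'}w(\sigma')f(\sigma'\tau)^2,$$
where $\sigma'$ runs over the walks of length $m'$ from $o$ to $y$.

Multiply by $w(\tau)$ and sum over $\tau$ and $y$. For fixed $m$, a circuit determines its last $n-m$ steps, so no circuit or pair of neighbours is counted twice on the right. The circuits $\sigma'\tau$ have lengths between $n$ and $2Hn\log n\leqslant2n^2$. Summing also over $m$, we find
$$S_n\leqslant n^\alpha\widehat{\mathscr E}(f)+n^{C_5-\theta g}\max_{n\leqslant j\leqslant2Hn\log n}S_j.$$
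Here $\alpha$ depends on $g$ but $C_5$ does not. Fix $g=(C_5+1)/\theta$.

Since $f$ is bounded, $S_*=\sup_{j\geqslant1}j^{-\alpha}S_j$ is finite. For all $n$ above a constant,
$$n^{-\alpha}S_n\leqslant\widehat{\mathscr E}(f)+n^{-1}(2H\log n)^\alpha S_*\leqslant\widehat{\mathscr E}(f)+S_*/2.$$
Together with the bound for small $n$, this gives $S_*\leqslant C\widehat{\mathscr E}(f)$. □

Let $\widehat{\mathscr M}_n$ be the chain on $\Omega_n$ obtained by recording the successive visits of $\widehat{\mathscr M}$ to $\Omega_n$. It is lazy and reversible with respect to $\pi_n$.

**Theorem 5.3.** *Assume* (G) *and* (F), *and let $n\geqslant2$ and $0<\varepsilon\leqslant1/2$.*

(a) *We have $\mathrm{Gap}(\widehat{\mathscr M}_n)\geqslant n^{-C}$. The worst-case mixing time of $\widehat{\mathscr M}_n$ is at most $n^C\log\varepsilon^{-1}$.*

(b) *Started at $\varnothing$, the chain $\widehat{\mathscr M}$ makes its $k$th visit to $\Omega_n$ after at most $kn^C$ steps in expectation.*

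**Proof.** Given $f$ on $\Omega_n$, extend it to $\Omega$ by taking its expected value at the first visit to $\Omega_n$. The extension $\tilde f$ is bounded. The function $\tilde f-\widehat{\mathscr M}\tilde f$ vanishes off $\Omega_n$ and equals $f-\widehat{\mathscr M}_nf$ on $\Omega_n$. Hence $\widehat{\mathscr E}(\tilde f)$ is $\hat\pi(\Omega_n)$ times the Dirichlet form of $f$ for $\widehat{\mathscr M}_n$. By Lemma 5.2 and (2.2),
$$\operatorname{Var}_{\pi_n}f\leqslant n^C\widehat{\mathscr E}(\tilde f).$$
This bounds the gap. The mixing time bound follows because $\min\pi_n\geqslant p^n$.

For (b), let $u(\eta)$ be the probability, starting from $\eta$, of reaching $\Omega_n$ before $\varnothing$. Lemma 5.2 and (2.2) give $\widehat{\mathscr E}(u)\geqslant n^{-C}$.

Let $v(\eta)$ be the expected number of visits to $\eta$, starting from $\varnothing$, before $\Omega_n$ is reached. The probability of escaping from $\varnothing$ to $\Omega_n$ without returning is $\widehat{\mathscr E}(u)/\hat\pi(\varnothing)$. With reversibility, this gives
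$$\frac{v(\eta)}{\hat\pi(\eta)}\leqslant\frac{v(\varnothing)}{\hat\pi(\varnothing)}=\frac1{\widehat{\mathscr E}(u)}\leqslant n^C.$$
So the first visit takes expected time at most $n^C$. It occurs at $\omega$ with probability $\sum_\eta v(\eta)\widehat{\mathscr M}(\eta,\omega)\leqslant n^C\pi_n(\omega)$. By stationarity, the same bound holds at every later visit. By Kac's formula, the mean return time to $\Omega_n$ from $\pi_n$ is $1/\hat\pi(\Omega_n)\leqslant n^C$. Each further visit therefore takes expected time at most $n^C$, after enlarging $C$. □

**Remark.** For an arbitrary starting circuit, part (a) bounds the number of visits to $\Omega_n$. It does not bound the time spent between visits.

## 6. Sampling circuits in Cayley graphs and lattice regions

### 6.1. Groups of polynomial growth

In a Cayley graph we take $P$ to be simple random walk. Then $\pi_n$ is uniform on the trivial words of length $n$. A move of $\mathscr M$ replaces a subword by a uniformly chosen word with the same length and product. This description makes sense whether or not the identity is a generator.

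**Theorem 6.1.** *Let $\Gamma$ be a group of polynomial growth, and let $S$ be a finite symmetric generating set. For all sufficiently large $K$ the following hold, with constants depending only on $\Gamma,S,K$.*

(a) *If $1\in S$, then* (1.1) *and the conclusions of Theorem 5.3 hold.*

(b) *For arbitrary $S$, the bound* (1.1) *holds for all even $n$.*

**Proof.** By Gromov's theorem [11], $\Gamma$ is virtually nilpotent, and its volume growth is comparable to a power of the radius.

Let $\mu$ be a symmetric probability measure whose support is finite, generates $\Gamma$, and contains $1$. Hebisch and Saloff-Coste [12] proved that its random walk satisfies the Gaussian bounds in (G), with the lower bound in a range $d(x,y)\leqslant ct$. In the remaining range, the lower bound follows from $P^t(x,y)\geqslant p^t$.

Virtually nilpotent groups are finitely presented and have linear filling length. That is, a trivial word of length $t$ can be reduced to the empty word by relators, free reductions and free expansions, through words of length $O(t)$. This is proved in [10] for nilpotent groups, and in [18] for all groups with simply connected asymptotic cones, which include the virtually nilpotent ones. Each of these operations is a $K$-move for large $K$, so (F) holds. Taking $\mu$ uniform on $S$ proves (a).

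For (b), write the length as $2n$. The positions at even times form a circuit of length $n$ for the two-step walk. Its step law is symmetric, charges $1$, and has support generating a subgroup of polynomial growth. So Lemma 4.2 applies to it, with some window length $K'$. Take $K\geqslant2K'$.

Given $F$ with $\|F\|\leqslant1$, let $\bar F$ be its conditional expectation given the even positions. The odd positions are conditionally independent, so the Efron–Stein inequality gives
$$\operatorname{Var}F\leqslant\operatorname{Var}\bar F+\frac12\sum_iD_{[2i,2i+2]}(F).$$
Jensen's inequality gives $D_{[i,j]}(\bar F)\leqslant D_{[2i,2j]}(F)$, where the left side refers to the two-step walk. Also $D_W(F)$ increases with $W$, since it is twice an expected conditional variance.

Thus the last term in the display is at most $4n\mathscr E(F)$, and the Dirichlet form of $\bar F$ is at most $2\mathscr E(F)$. The inequality of Lemma 4.2 therefore holds for $F$. Lemma 2.1 gives (1.1) as before. □

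The second term of (1.1) cannot be removed.

**Proposition 6.2.** *Let $\Gamma$ be the discrete Heisenberg group with standard generators $a^{\pm1},b^{\pm1}$, with or without $1$. For every $K$ and every $m\geqslant K$, the word*
$$a^mb^ma^{-m}b^{-2m}a^{-m}b^ma^m$$
*is a circuit that $\mathscr M$ never leaves. Hence $\delta_n(t)\geqslant5^{-n}/2$ for $n=8m$ and all $t$.*

**Proof.** A word is trivial exactly when the corresponding path in $\mathbb Z^2$ is closed and has zero signed area. This word traces two equal squares with opposite orientations, so it is trivial.

A subword of length at most $K$ has the form $x^iy^j$, where $x,y$ are perpendicular unit steps and $i,j\geqslant0$. Any word with the same length and planar displacement is a rearrangement of these letters. Each exchange of $xy$ for $yx$ changes the area by one unit in the same direction. So no other rearrangement has the same product. □

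### 6.2. Subregions of $\mathbb Z^d$

Let $U\subset\mathbb Z^d$ be finite and connected, with intrinsic distance $d_U$. Following [6], call $U$ *inner uniform* with constant $A_0$ if any $x,y\in U$ are joined by a path $x_0,\dots,x_k$ in $U$ such that
$$k\leqslant A_0d_U(x,y),\qquad\operatorname{dist}(x_j,\mathbb Z^d\setminus U)\geqslant\frac{1+\min\{j,k-j\}}{A_0}\quad(0\leqslant j\leqslant k).$$
A planar region is *hole-free* if every bounded face of its induced graph is a unit square. A region is *solid* if it is closed under moving any coordinate towards zero.

Let $\psi>0$ and $\lambda_U$ be the Perron eigenvector and eigenvalue of the adjacency matrix of $U$, with a loop added at each vertex. The Doob transform is
$$P(x,y)=\frac{\psi(y)}{\lambda_U\psi(x)}\qquad(d_U(x,y)\leqslant1).$$
Every circuit of length $n$ has weight $\lambda_U^{-n}$. So $\pi_n$ is uniform on the circuits in $U$ with pauses allowed. The chain $\mathscr M$ redraws subwalks uniformly, and can be run without knowing $\psi$.

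**Theorem 6.3.** *Let $U$ be inner uniform with constant $A_0$. If $U$ satisfies* (F) *with constants $K,\Lambda$, then* (1.1) *and the conclusions of Theorem 5.3 hold at every root, with constants depending only on $d,A_0,K,\Lambda$. Condition* (F) *holds with $K=2$ and $\Lambda=7$ if $U$ is planar and hole-free, or if $U$ is solid.*

**Proof.** For adjacent $x,y$ we have $\lambda_U\psi(y)\geqslant\psi(x)$ and $\lambda_U\leqslant2d+1$. So we may take $p=(2d+1)^{-2}$. Diaconis, Houston-Edwards and Saloff-Coste [6, Section 8] proved that this Doob transform satisfies the parabolic Harnack inequality on $(U,d_U)$, with measure $\psi^2$ and constants depending only on $d$ and $A_0$. By [5], condition (G) holds. Theorems 4.3 and 5.3 give the first assertion.

A hole-free planar region is a squaregraph, and hence a median graph [2]. Take a closed walk at $x$ and delete its pauses. If anything remains, choose a visit to a vertex $v$ farthest from $x$. The preceding and following vertices $u,u'$ are both one step closer to $x$.

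If $u=u'$, delete the backtrack. Otherwise the median of $x,u,u'$ is a common neighbour of $u$ and $u'$ that is two steps closer to $x$ than $v$, and we substitute it for $v$. These are $2$-moves. They do not increase the length, and they decrease the sum of the distances to $x$. So they contract the walk.

Now let $U$ be solid, and take a closed walk of length $t$. Let $z$ be the point of its bounding box that is nearest the origin in every coordinate. For each vertex $v$ of the walk, the box spanned by $v$ and $z$ lies in $U$. By inserting backtracks at both ends, write the walk as $\gamma\sigma\gamma^{-1}$, where $\gamma$ leads to $z$ within such a box and $\sigma$ is closed at $z$. We can take $|\gamma|\leqslant t/2$, so the total length is at most $3t$.

Contract $\sigma$ by the same procedure, using $\ell^1$ distance from $z$ and substituting $u+u'-v$ for $v$. This point lies in the box spanned by $v$ and $z$, so it belongs to $U$. Finally cancel $\gamma\gamma^{-1}$. In both cases the observation in Section 2.2 gives (F) with $\Lambda=7$. □

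## 7. Conclusions

For graphs with Gaussian bounds, linear filling length is exactly the condition for the local chain to satisfy (1.1) uniformly in the root. The decomposition behind this result only needs heat kernel estimates up to constants in the exponent, because the roughness carries the cost of atypical increments from one scale to the next.

Several questions remain open. We do not know the true exponent of $n$, even for the Heisenberg group. We do not know whether the term $n^Ct^{-c}$ in (1.1) can be replaced by $Ce^{-t/n^C}$ in every nilpotent group. It would also be useful to bound the total running time of $\widehat{\mathscr M}$ from an arbitrary circuit.
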